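# Head Starts in Diffusion Networks: Exact Recovery Conditions, Sample Complexity & the Limits of ℓ₁-Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The edges of a hidden network are often estimated from cascades by maximizing an $\ell_1$-regularized likelihood. On $N$ nodes of bounded degree, $O(\log N)$ cascades are known to suffice under an incoherence condition on the Hessian. Which networks need the regularizer in the first place? How many cascades does the estimator need when incoherence is not assumed?

We answer these questions through the *head start* of a node: the time it spends infected before the cascade reaches the parents of the node under study. We show that the regularizer is unnecessary exactly when the parents do not cut any candidate node off from the sources. For exponential transmissions on connected undirected networks of bounded degree, we determine the sample complexity of the unregularized estimator, network by network, up to a factor $\log N$. It is $O(\log N)$ on the torus and $\Omega(N^2)$ on the square grid. With uniform sources, the worst-case sample complexity of the regularized estimator is $\Theta(N^2\log N)$, even if an oracle tunes it after seeing the data. With Rayleigh transmissions, it can need order $N$ cascades even when incoherence holds.

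## 1. Introduction

When a rumor or a disease moves through a population, we can often record when each individual was reached, but not by whom. Network inference tries to reconstruct the edges from such records, called cascades. A standard method is the convex likelihood program NetRate (Gomez-Rodriguez et al., 2011). Daneshmand et al. (2014) added an $\ell_1$ regularizer. They proved that $O(d^3\log N)$ cascades then recover a network of in-degree $d$, under dependency, incoherence, Lipschitz and boundedness conditions.

Their proof contains a Lagrange multiplier $\boldsymbol\mu^*$ for the constraint that rates be nonnegative, and it draws no margin from the size of this multiplier. We ask what $\boldsymbol\mu^*$ measures. It turns out to be an expected head start, and head starts govern both the successes and the failures of the estimator.

**Overview of results.**

- We characterize the nodes at which the unregularized estimator selects the right parents in the limit. The criterion depends only on the graph and the set of possible sources (Theorem 3).
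- We define a quantity $\Gamma_i$ such that order $\Gamma_i^{-1}\log N$ cascades suffice for this estimator at node $i$. On connected undirected networks with complete cascades, order $\Gamma_i^{-1}$ are necessary (Theorem 5).
- With a regularizer, incoherence is needed only in a one-sided form, and only for nodes without a head start (Theorem 7).
- There are graphs of maximum degree four on which the entire regularization path is wrong until $n$ is of order $N^2\log N$. This is the exact worst case (Theorem 8).
- For Rayleigh and Weibull transmissions, head starts themselves create false edges (Theorem 9).

We also settle a question from the conclusions of Daneshmand et al.: whether some source distribution and time window always make a network incoherent (Proposition 4).

**Related work.** Gomez-Rodriguez et al. (2011) observed that the survival terms of the likelihood act as a weighted $\ell_1$ penalty, but proved no support guarantee. Netrapalli & Sanghavi (2012) and Pouget-Abadie & Horel (2015) analyze thresholded likelihood estimators in discrete time, under correlation decay and a restricted eigenvalue condition respectively. Park & Honorio (2016) prove an $\Omega(d\log N)$ lower bound for all estimators.

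Abrahao et al. (2013) recover connected bounded-degree graphs with equal exponential rates from $O(\log N)$ complete cascades, by a different method. Their First-Edge rule, which reads only the first two nodes of each cascade, needs $O(N\log N)$. Theorem 8 shows that the regularized likelihood can be worse than First-Edge by a factor of $N$.

We use the primal-dual witness method (Wainwright, 2009), as Daneshmand et al. do. The near-necessity of incoherence for the Lasso is due to Zhao & Yu (2006), and Bento & Montanari (2009) exhibit related failures for Ising models. Sign constraints are known to regularize least squares, with a thresholding step for support recovery (Slawski & Hein, 2013). Boundary parameters are treated by Self & Liang (1987) when the expected score vanishes, and by Bochkina & Green (2014) when it need not.

## 2. Continuous-Time Diffusion Model

### 2.1. Cascade generative process

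Let $\mathcal G$ be a directed graph on $N$ nodes. In each cascade, every edge $j\to i$ receives an independent delay with hazard function $\alpha^*_{ji}\varphi(t)$, where $\alpha^*_{ji}>0$. We take $\varphi(t)=t^\kappa$ and $\Phi(t)=\int_0^t\varphi$ for $t>0$, and set both to zero for $t\le0$. The case $\kappa=0$ is the exponential model, $\kappa=1$ is the Rayleigh model, and general $\kappa\ge0$ gives Weibull models.

A source $s$ is drawn from a distribution $\pi$. The infection time $t_v$ is the length of the shortest path from $s$ to $v$. We observe $n$ independent cascades up to time $T$, and allow $T=\infty$ when the node under study is infected almost surely. A network is *undirected* if the reverse of every edge is an edge, possibly with a different rate.

### 2.2. Likelihood of a cascade

Fix a node $i$ with parent set $S\neq\emptyset$, and write $\alpha_k=\alpha_{ki}$. We assume that every parent can be reached from the support of $\pi$ by a path avoiding $i$. Otherwise its rate has no effect on the data. Put

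$$B=S\cup\{i\},\qquad \sigma=\min_{v\in B}t_v,\qquad \tau=t_i\wedge T,\qquad \delta=\mathbf 1\{0<t_i\le T\}.$$

For $k\ne i$, define

$$X_k=\delta\,\varphi(t_i-t_k),\qquad W_k=\Phi(\tau-t_k),\qquad Z_k=\Phi(\sigma\wedge T-t_k).$$

We call $Z_k$ the **head start** of $k$. It is zero for parents. Writing $\mathbb E_n$ for the average over cascades, the negative log-likelihood at $i$ is

$$\ell^n(\alpha)=\mathbb E_n\big[\alpha\cdot W-\delta\log(\alpha\cdot X)\big].$$

Let $h=\alpha^*\cdot X$, and read ratios such as $X_k/h$ as zero when $\delta=0$. The population Hessian is $Q=\mathbb E[XX^\top/h^2]$, and $Q^n$ is its sample version.

## 3. Network Inference Problem

We study the estimator of Daneshmand et al.,

$$\text{minimize}\quad \ell^n(\alpha)+\lambda\|\alpha\|_1\qquad\text{subject to}\quad\alpha\ge0. \tag{1}$$

The case $\lambda=0$ is NetRate. Rates with $\mathbb E_nW_k=0$ do not appear in the likelihood and are set to zero. The estimator *succeeds at $i$* if its solution is unique and has support $S$. Otherwise it *fails*.

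For $k\notin B$, let

$$\beta_k=Q_{SS}^{-1}Q_{Sk},\qquad \rho_k=\textstyle\sum_{j\in S}\beta_{kj}.$$

The inverse exists by the proof of Theorem 3. The *dependency condition* of Daneshmand et al. bounds the eigenvalues of $Q_{SS}$ above and below. Their *incoherence condition* is $\max_{k\notin B}\|\beta_k\|_1\le1-\varepsilon$ for some $\varepsilon>0$.

Let $\tilde\alpha$ solve (1) restricted to vectors supported in $S$, and define the slack $g_k=\nabla_k\ell^n(\tilde\alpha)+\lambda$.

**Lemma 1.** *If $g_k<0$ for some $k\notin B$, then no solution of (1) is supported in $S$. If $\tilde\alpha$ is unique and positive on $S$, and $g_k>0$ for all $k\notin B$ with $\mathbb E_nW_k>0$, then the estimator succeeds.*

*Proof.* In the first case, increasing $\alpha_k$ improves on the restricted optimum. In the second, convexity shows that the objective at any $\alpha\geq0$ exceeds its value at $\tilde\alpha$ by at least $\sum_{k\notin B}g_k\alpha_k$. ∎

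## 4. Consistency

*Which networks need a regularizer?* We first identify the multiplier $\boldsymbol\mu^*=\mathbb E\nabla\ell^n(\alpha^*)$. Define

$$\xi_k=X_k/h-(W_k-Z_k),\qquad \zeta_k=\xi_k-\beta_k\cdot\xi_S .$$

**Lemma 2.** *We have $\nabla_k\ell^n(\alpha^*)=\mathbb E_n[Z_k-\xi_k]$ and $\mathbb E\xi_k=0$. Hence $\mu^*_k=\mathbb EZ_k$. If $Q_{kk}$ and $Q_{ll}$ are finite, then $\mathbb E\xi_k\xi_l=Q_{kl}$.*

*Proof.* The first identity follows by differentiation. Let $h(t)=\sum_{j\in S}\alpha^*_j\varphi(t-t_j)$. The process $M(t)=\delta\mathbf 1\{t_i\le t\}-\int_0^{t\wedge\tau}h(u)\,du$ is a counting-process martingale (Andersen et al., 1993). On $(0,\tau]$, we have $h(t)>0$ exactly when $t>\sigma$. Therefore

$$\xi_k=\int_{(\sigma\wedge T,\,\tau]}\frac{\varphi(t-t_k)}{h(t)}\,dM(t),\qquad Q_{kl}=\mathbb E\int_{\sigma\wedge T}^{\tau}\frac{\varphi(t-t_k)\varphi(t-t_l)}{h(t)}\,dt. \tag{2}$$

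The mean vanishes because $W_k$ is integrable. The covariance formula is the martingale isometry. ∎

Call $k\notin B$ **shadowed** if it is reachable from the support of $\pi$ in $\mathcal G-i$, but not in $\mathcal G-B$.

**Theorem 3.** *Fix the network, $\kappa$, $\pi$ and $T$, and let $n\to\infty$.*

1. *Let $\lambda=0$. If no node is shadowed, the probability of success at $i$ tends to $1$. Otherwise it tends to a limit in $(0,\frac12]$.*
2. *Let $\lambda_n\to0$. If $\rho_k<1$ for all shadowed $k$ and $\sqrt n\lambda_n\to\infty$, the probability of success tends to $1$. If $\rho_k>1$ for some shadowed $k$, its limit superior is at most $\frac12$.*

*Proof.* Let $\mathcal A$ be the set of shadowed nodes. For $k\in S\cup\mathcal A$ we have $t_k\ge\sigma$. Thus $Z_k=0$ and $X_k/h\le1/\min_{j\in S}\alpha^*_j$.

The matrix $Q$ is positive definite on $S\cup\mathcal A$. Indeed, let $u\neq0$ be supported there. With positive probability, some node of its support is infected before $\tau$. Just after the first such infection, $\sum_ku_k\varphi(t-t_k)\ne0$. So $u^\top Qu>0$ by (2).

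The restricted loss is convex, with bounded second and third derivatives near $\alpha^*$. Hence, with probability tending to one, $\tilde\alpha$ is unique and positive on $S$. Taylor expansion gives

$$\tilde\alpha_S-\alpha^*_S=Q_{SS}^{-1}(\mathbb E_n\xi_S-\lambda\mathbf 1)+o_P(n^{-1/2}+\lambda).$$

There are three kinds of nodes $k\notin B$.

- If $k$ is unreachable in $\mathcal G-i$, then $W_k=0$.
- If $k$ is reachable in $\mathcal G-B$, then $\mathbb EZ_k>0$, since the delays along a path to $k$ may be short and those into $B$ long. Also $\tilde\alpha\cdot X/h\to1$ uniformly over the cascades with $\delta=1$. So $g_k\to\mathbb EZ_k>0$ in probability.
- If $k\in\mathcal A$, Taylor expansion gives $g_k=-\mathbb E_n\zeta_k+\lambda(1-\rho_k)+o_P(n^{-1/2}+\lambda)$.

The vector $(\sqrt n\,\mathbb E_n\zeta_k)_{k\in\mathcal A}$ converges to a centered Gaussian vector. Its covariance is a Schur complement of a positive definite matrix, so it is nondegenerate. Both parts now follow from Lemma 1, and the limit in part 1 is an orthant probability. ∎

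## 5. Recovery Conditions

*How large must a head start be?* For finite samples we use the following conditions.

**Condition A (Bounded exponential rates):** $\kappa=0$, every positive rate is at least $1$, and the rates entering any node sum to at most $D$.

In particular, in-degrees are at most $D$. Under Condition A, the letters $c$ and $C$ denote positive constants that depend only on $D$, unless stated otherwise. Put

$$q_k=\mathbb P(t_k<t_i\le T),\qquad \gamma=\min_{j\in S}q_j,\qquad z_k=\mathbb E\min(Z_k,1).$$

The head start of $k$ has to beat a noise of variance at most $q_k$. We measure this by

$$I_k=\max_{0\le\theta\le1}\Big\{\mathbb E\min(\theta Z_k,1)-\theta^2q_k\Big\},\qquad \Gamma_i=\min\Big(\gamma,\ \min_{k\notin B,\ q_k>0}I_k\Big).$$

Since $\theta\min(Z_k,1)\le\min(\theta Z_k,1)\le\theta Z_k$, we have

$$\frac{z_k^2}{4\max(q_k,z_k)}\le I_k\le\frac{(\mathbb EZ_k)^2}{4q_k}. \tag{3}$$

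**Condition B (Head start or one-sided incoherence):** There is $\varepsilon\in(0,1]$ such that every $k\notin B$ satisfies $z_k\ge\varepsilon$ or $\rho_k\le1-\varepsilon$.

**Remarks for Condition B.** Incoherence implies Condition B, but the converse fails. Suppose that $\kappa=0$ and all cascades start at one node $k\notin B$. Multiplying $Q_{SS}\beta_k=Q_{Sk}$ by $\alpha^*_S$ gives $\mathbb E[(\delta-\beta_k\cdot X_S)/h]=0$, which forces $\|\beta_k\|_1\ge1$. So incoherence fails at such a node $i$ in every network. Yet on a unit-rate directed chain started at its first node, with $T=\infty$, Condition B holds with an absolute $\varepsilon$.

In a star started at its root, the leaves shadow one another and have $\rho_k<1$. There the regularizer is needed, and it works.

**Remarks on choosing sources and windows.** Daneshmand et al. ask whether, for arbitrary pairwise likelihoods, some $\pi$ and $T$ always give incoherence. The answer depends on whether transmission families are mixed (Appendix A).

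**Proposition 4.** *If all pairs share the same $\varphi$ and $\pi$ has full support, then incoherence holds at every node for all sufficiently small $T$. If exponential and Rayleigh pairs may be mixed, there is a three-node network for which it fails for every $\pi$ and every $T$.*

## 6. Sample Complexity

*How many cascades does the estimator need on a given network?* We begin without a regularizer.

**Theorem 5.** *Assume Condition A and let $\lambda=0$.*

1. *If $L\ge1$ and $n\ge CL/\Gamma_i$, the estimator succeeds at $i$ with probability at least $1-CNe^{-L}$.*
2. *Suppose that the network is connected and undirected, and $T=\infty$. For every $n$ with $C\le n\le c/\Gamma_i$, the estimator fails at $i$ with probability at least $c$.*

Both parts allow any source distribution. Very similar networks can have very different values of $\Gamma_i$.

**Corollary 6.** *Take unit exponential rates, uniform sources, $T=\infty$, $\lambda=0$ and $N=m^2\ge25$. On the $m\times m$ torus, $O(\log N)$ cascades recover the network with probability at least $1-1/N$. On the $m\times m$ grid, recovery fails with probability at least $c$ whenever $C\le n\le cN^2$.*

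A regularizer takes care of nodes that lack a head start, provided that $\rho_k<1$.

**Theorem 7.** *Assume Conditions A and B, and let the constants also depend on a lower bound for $\gamma$. If $L\geq1$ and $C\varepsilon^{-1}\sqrt{L/n}\le\lambda\le c\varepsilon$, the estimator succeeds at $i$ with probability at least $1-CNe^{-L}$.*

In the worst case, however, the regularizer gains nothing.

**Theorem 8.** *Let the sources be uniform.*

1. *Under Condition A, for any $T\ge1$, the estimator with $\lambda=0$ recovers the whole network with probability at least $1-1/N$ once $n\ge CN^2\log N$. For $T=1$, it suffices that $n\ge CN\log N$.*
2. *There are $c>0$ and a sequence of connected undirected networks, with $N\to\infty$, maximum degree four and unit exponential rates, with the following property. If $T=\infty$, $n\to\infty$ and $n\le cN^2\log N$, then with probability tending to one there is a node at which the estimator fails for all $\lambda\ge0$ simultaneously.*

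When the hazard vanishes at zero delay, a second obstruction appears.

**Theorem 9.** *Let $\kappa>0$ and $T=\infty$. There are networks of in-degree at most one, with source distributions, that satisfy the dependency and incoherence conditions with constants independent of $N$ and have the following property. If $n\to\infty$ and $n=o(N^\kappa)$, then with probability tending to one there is a node at which the estimator fails for all $\lambda\ge0$ simultaneously.*

**Remarks.** Theorem 8 shows that the logarithm in Theorem 5 cannot be removed for recovery of the whole network. It also shows that longer observation can hurt. On its networks, discarding everything after time $1$ reduces the cost from order $N^2\log N$ to $O(N\log N)$.

Theorem 9 is compatible with the main theorem of Daneshmand et al., because $X_k/h$ is unbounded in our example. It shows that, contrary to a remark in their paper, the Rayleigh model need not satisfy their boundedness condition, and that this condition cannot be dropped.

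All our lower bounds concern the support of the solution of (1). They are not information-theoretic, and they do not cover a subsequent thresholding step.

### 6.1. Outline of Analysis

Assume Condition A. The plan is to approximate $g_k$ by the average head start, minus a centered noise, plus $\lambda(1-\rho_k)$. The error must remain below the noise even when $q_k$ and $\gamma$ are tiny. We therefore work with

$$\|u\|_*^2=\sum_{j\in S}q_ju_j^2,\qquad \bar q_k=q_k+L/n.$$

The following lemmas are proved in Appendices B–D. The first bounds the noise.

**Lemma 10.** *For all $k\neq i$ and integers $r\ge1$, we have $\mathbb E(W_k-Z_k)^r\le r!\,q_k$ and $\mathbb E|\xi_k|^r\le2\,r!\,q_k$.*

The second shows that the dependency condition holds automatically, with smallest eigenvalue at least $c\gamma$. It also bounds the noise from below.

**Lemma 11.** *For $u\in\mathbb R^S$, we have $c\|u\|_*^2\le u^\top Q_{SS}u\le C\|u\|_*^2$. For $k\notin B$,*

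$$\|\beta_k\|_*^2\le Cq_k,\qquad \operatorname{Var}\zeta_k\ge c\,\mathbb P(\sigma<t_k<t_i\le T).$$

The third gives the expansion. It is uniform over linear perturbations of the loss, which lets us treat all $\lambda$ at once.

**Lemma 12.** *For $L\ge1$, there are events $\Omega_S$ and $\Omega_k$, $k\notin B$, each of probability at least $1-Ce^{-L}$, such that the following holds for every $\nu\in\mathbb R^S$ with*

$$\eta:=\sqrt{L/(n\gamma)}+\|\nu\|_\infty/\gamma\le c.$$

*On $\Omega_S$, the function $\ell^n(\alpha)+\nu\cdot\alpha_S$ has a unique minimizer $a$ among nonnegative vectors supported in $S$, and $\|a-\alpha^*\|_\infty\le\frac12$. On $\Omega_S\cap\Omega_k$,*

$$\big|\nabla_k\ell^n(a)-\big(\mathbb E_nZ_k-\mathbb E_n\zeta_k-\beta_k\cdot\nu\big)\big|\le C\sqrt{\bar q_k\gamma}\;\eta^2,\qquad |\mathbb E_n\zeta_k|\le C\sqrt{\bar q_kL/n}.$$

For the upper bounds, we show that the head start or the regularizer dominates the noise (Appendix E). The lower bound of Theorem 5 treats frequent and rare non-parents separately (Appendix F). For Theorem 8, we build many pairs of twin nodes with expected head start of order $1/N$ and $\rho_k>1$, so that regularizing pushes the slack in the wrong direction (Appendix H).

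## 7. Conclusions

The multiplier of the nonnegativity constraint in the cascade likelihood is an expected head start. Head starts determine which networks need a regularizer and how many cascades the unregularized estimator needs. They also lead to the exact worst case, $\Theta(N^2\log N)$, of the regularized estimator.

Several questions remain. We have not optimized the dependence on $D$, and Theorem 3 leaves open the boundary case $\rho_k=1$. It would also be useful to have an analogue of Theorem 5 for the best choice of $\lambda$, and for non-exponential transmissions.

## A. Proof of Proposition 4

Let $T\to0$, $j\in S$ and $k\notin\{i,j\}$. In (2), the cascades with source $j$ and no further infection by time $T$ give

$$Q_{jj}\ge(1-o(1))\,\pi(j)\Phi(T)/\alpha_j^*.$$

Since $\varphi(t-t_j)/h(t)\le1/\alpha^*_j$, we also have

$$Q_{kj}\le\Phi(T)\,\mathbb P(t_j<T,\ t_k<T)/\alpha_j^*=O(\Phi(T)^2).$$

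The last step holds because two infections require some delay below $T$. Hence $\beta_k\to0$ for all $k\notin B$.

For the second claim, take a Rayleigh edge $j\to i$ of rate $1$ and an exponential edge $j\to k$ of rate $5$. Model the absent edge $k\to i$ as exponential. Only the source $j$ contributes to $Q$, so $Q_{jj}=0$ unless $\pi(j)>0$. In that case,

$$\beta_k=\mathbb E\Big[\frac{1-e^{-5t_i}}{t_i}\,\Big|\,s=j,\ t_i\le T\Big]\ge\int_0^\infty(1-e^{-5t})e^{-t^2/2}\,dt\ge1.25-0.2>1.$$

The first inequality holds because $(1-e^{-5t})/t$ is decreasing. ∎

## B. Proof of Lemma 10

Let $U=W_k-Z_k=(\tau-\max(\sigma,t_k))_+$. On $\{U>y\}$, node $i$ is uninfected at the stopping time $\max(\sigma,t_k)+y$, and its intensity stays at least $1$ until it is infected. Thus $\mathbb E(U-y)_+\le\mathbb P(U>y)$. For $r\ge2$,

$$\mathbb EU^r=r(r-1)\int_0^\infty y^{r-2}\,\mathbb E(U-y)_+\,dy\le r\,\mathbb EU^{r-1}.$$

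By Lemma 2, $\mathbb EU=\mathbb E[X_k/h]\le q_k$. Finally, $|\xi_k|\le\max(X_k,U)$. ∎

We use Bernstein's inequality in the following form. If $\mathbb E|Y|^r\le2\,r!\,q$ for all integers $r\ge1$, then with probability at least $1-2e^{-L}$,

$$|\mathbb E_nY-\mathbb EY|\le C\sqrt{(q+L/n)L/n}. \tag{4}$$

## C. Proof of Lemma 11

Let $x_v(t)=\mathbf 1\{t_v<t\}$. We treat two cases together: either $u$ is supported in $S$ and $l\in S$, or $u$ is supported in $S\cup\{k\}$ and $l=k$. Let $J(t)$ count the infections in $B\cup\{l\}$ during $(0,t]$. Its intensity is at most $(D+2)D$. Define the predictable process

$$f(t)=\mathbf 1\{\sigma<t\le\tau,\ |u\cdot x(t)|\ge|u_l|/2\}.$$

Consider the event $\{\sigma\le t_l<t_i\le T\}$. At $t_l$, the function $u\cdot x$ jumps by $u_l$. So its absolute value is at least $|u_l|/2$ either just before or just after $t_l$. If $t_l=\sigma$, we are almost surely in the first case, and the value just after is $u_l$.

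Hence $f=1$ at $t_l$ or at the next jump of $J$, which occurs no later than $t_i$. Using (2) and $h(t)\le D$, we get

$$u_l^2\,\mathbb P(\sigma\le t_l<t_i\le T)\le u_l^2\,\mathbb E\!\int f\,dJ\le(D+2)D\,u_l^2\,\mathbb E\!\int f\,dt\le4(D+2)D^2\,u^\top Qu.$$

Summing over $l\in S$ gives the lower bound on $Q_{SS}$. Taking $u_k=1$ and $u_S=-\beta_k$ gives the variance bound. The upper bound on $Q_{SS}$ follows from Cauchy–Schwarz, since $h\ge1$ when $\delta=1$. Lastly, $\beta_k^\top Q_{SS}\beta_k\le Q_{kk}\le q_k$. ∎

## D. Proof of Lemma 12

For every $k\ne i$, let $\Omega_k$ be the event that

$$|\mathbb E_n\xi_k|+\max_{j\in S}|Q^n_{kj}-Q_{kj}|\le C\sqrt{\bar q_kL/n}\qquad\text{and}\qquad\mathbb E_nX_k\le C\bar q_k.$$

Let $\Omega_S=\bigcap_{j\in S}\Omega_j$. The probability bounds follow from Lemma 10 and (4).

*The minimizer.* We have $L/n\le\gamma\eta^2$, and so $\bar q_j\le2q_j$ for $j\in S$. On $\Omega_S$, it follows that $|Q^n_{lj}-Q_{lj}|\le C\eta\sqrt{q_lq_j}$ for $l,j\in S$. By Lemma 11, $u^\top Q^n_{SS}u$ is therefore comparable to $\|u\|_*^2$. Also, the $j$-th entry of the gradient of the objective at $\alpha^*$ is at most $C\eta\sqrt{q_j\gamma}$ in absolute value.

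If $\|u\|_*\le\sqrt\gamma/2$, then $\|u\|_\infty\le\frac12$ and $|u\cdot X|\le h/2$. On this ball, $\alpha^*+u$ is positive on $S$ and the Hessian is at least $\frac49Q^n_{SS}$. So moving from $\alpha^*$ to $\alpha^*+u$ increases the objective by at least

$$c\|u\|_*^2-C\eta\sqrt\gamma\,\|u\|_*.$$

By convexity, the minimizer $a=\alpha^*+u$ is unique and satisfies $\|u\|_*\le C\eta\sqrt\gamma$. In particular, $\|u\|_\infty\le C\eta\le\frac12$.

*The expansion.* The identity $\frac1{h+y}=\frac1h-\frac y{h^2}+\frac{y^2}{h^2(h+y)}$ gives, for every $k\neq i$,

$$\nabla_k\ell^n(a)=\mathbb E_n[Z_k-\xi_k]+Q_{kS}u+\Delta_k,\qquad \Delta_k=(Q^n-Q)_{kS}u-\mathbb E_n\frac{X_k(u\cdot X)^2}{h^2\,(a\cdot X)}.$$

On $\Omega_S\cap\Omega_k$, Cauchy–Schwarz gives

$$|\Delta_k|\le C\|u\|_\infty\Big(\sqrt{\bar q_kL/n}+\sqrt{\mathbb E_nX_k\cdot u^\top Q^n_{SS}u}\Big)\le C\sqrt{\bar q_k\gamma}\;\eta^2.$$

Stationarity on $S$ reads $Q_{SS}u=\mathbb E_n\xi_S-\nu-\Delta_S$. Since $Q_{kS}u=\beta_k\cdot Q_{SS}u$, the error in the claimed expansion is $\Delta_k-\beta_k\cdot\Delta_S$. Lemma 11 gives $\sum_j|\beta_{kj}|\sqrt{q_j}\le C\sqrt{q_k}$. This bounds both $\beta_k\cdot\Delta_S$ and $\beta_k\cdot\mathbb E_n\xi_S$ as required. ∎

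## E. Proofs of the upper bounds

**Theorem 5, part 1.** Apply Lemma 12 with $\nu=0$. If $q_k=0$, then $g_k=\mathbb E_nW_k$ and there is nothing to check. Otherwise, choose $\theta\in(0,1]$ with

$$y:=\mathbb E\min(\theta Z_k,1)\ge\theta^2q_k+\Gamma_i.$$

By Chernoff's bound, $\theta\,\mathbb E_nZ_k\ge y/2$ except with probability $e^{-ny/8}\le e^{-L}$. Then

$$\theta g_k\ge y/2-C\theta\sqrt{\bar q_kL/n}\ge y/2-C\sqrt{(y+L/n)L/n}.$$

This is positive when $ny/L$ exceeds a large constant. Lemma 1 and a union bound finish the proof. ∎

**Theorem 7.** Lemma 12 with $\nu=\lambda\mathbf 1$ gives

$$g_k\ge\mathbb E_nZ_k+\lambda(1-\rho_k)-C\big(\sqrt{L/n}+\lambda^2\big)\ge\mathbb E_nZ_k+\lambda(1-\rho_k)-\lambda\varepsilon/2.$$

This is positive if $\rho_k\le1-\varepsilon$. If instead $z_k\ge\varepsilon$, then $\mathbb E_nZ_k\ge\varepsilon/2$ except with probability $e^{-L}$. Since $|\rho_k|\le C$ by Lemma 11, we get $g_k\ge\varepsilon/2-C\lambda>0$. Conclude as before. ∎

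**Theorem 8, part 1.** A node without parents has $\delta=0$ in every cascade and is estimated correctly. At any other node, the cascades with source $j\in S$ give $q_j\ge c/N$. If the source is $k\notin B$, then $B$ remains uninfected until time $1$ with probability at least $e^{-(D+1)D}$. Hence $z_k\ge c/N$, and (3) gives $\Gamma_i\ge c/N^2$.

The function $F(t)=\max_v\mathbb P(t_v\le t)$ satisfies $F(t)\le1/N+D\int_0^tF$. For $T=1$, Grönwall's inequality gives $q_k\le e^D/N$, so $\Gamma_i\ge c/N$. In both cases, apply Theorem 5 at every node with $L=3\log N+C$. ∎

## F. Proof of Theorem 5, part 2

We choose a large constant $K$, then a larger constant $K'\ge2K+1$, and assume $n\ge2K'$.

If $n\gamma<K'$, then with probability at least $(1-\gamma)^n\ge e^{-2K'}$ some parent never precedes $i$, and the estimator fails. So assume $n\gamma\ge K'$. The hypothesis $n\Gamma_i\le c$, with $c\le1$, then gives a node $k\notin B$ with $q_k>0$ and $nI_k\le c$.

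**Case 1: $nq_k\ge K$.** Let $p_k=\mathbb P(t_k<\sigma)$. Since $T=\infty$ and the total intensity of $B$ is bounded, we have $e^{-(D+1)D}p_k\le z_k\le p_k\le q_k$. By (3),

$$(p_k/q_k)^2\le CI_k/q_k\le C/K.$$

Thus $p_k\le q_k/2$. Lemma 11 now gives $\operatorname{Var}\zeta_k\ge c_1^2q_k$, where $c_1\le1$ depends only on $D$. Lemmas 10 and 11 also give

$$\mathbb E|\zeta_k|^3\le C\Big(q_k+\sum_jq_j|\beta_{kj}|^3\Big)\le C\big(q_k+q_k^{3/2}\gamma^{-1/2}\big).$$

So the Berry–Esseen error for $\mathbb E_n\zeta_k$ is at most $C/\sqrt K$. With $y=c_1\sqrt{q_k/n}$, it follows that $\mathbb P(\mathbb E_n\zeta_k\ge y/2)\ge\frac14$.

Next, let $c_2=c_1/240$ and $\theta=c_2/\sqrt{nq_k}$. If $c\le c_2^2$, the definition of $I_k$ gives $n\,\mathbb E\min(\theta Z_k,1)\le2c_2^2$. The event $\mathbb E_nZ_k\ge y/6$ implies $n\,\mathbb E_n\min(\theta Z_k,1)\ge c_1c_2/6$. By Markov's inequality, it has probability at most $\frac1{20}$.

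Finally, apply Lemma 12 with $\nu=0$ and a constant $L$ for which $\mathbb P(\Omega_S\cap\Omega_k)\ge\frac{19}{20}$. For $K\ge L$ and large $K'$, its error term is at most $y/6$. Thus $g_k\le-y/6$ with probability at least $\frac14-\frac1{10}$.

**Case 2: $nq_k<K$.** The network is connected and undirected, so there is a path from a parent to $k$ that avoids $i$. Let $v_0$ be its last node with $nq_{v_0}\ge2K$. The subsequent nodes $v_1,\dots,v_r=k$ have $nq_v<2K$, and so lie outside $B$.

Consider the stopping time $\vartheta=\max(\sigma,t_{v_0})$. The event $\{\vartheta<t_i\wedge t_k\}$ has probability at least $q_{v_0}-q_k\ge K/n$. On this event, at time $\vartheta$, the first uninfected node $v$ among $v_1,\dots,v_r$ has intensity at least $1$, while $i$ has intensity in $[1,D]$. So with conditional probability at least $(1-e^{-1/(2D)})/(1+D)$,

$$0<t_i-t_v\le\frac1{2D}. \tag{5}$$

For large $K$, a cascade therefore satisfies (5) for some $v\in\{v_1,\dots,v_r\}$ with probability at least $1/n$. Using independent coins, mark such cascades so that each cascade is marked with probability exactly $1/n$. Attach one such node $v$ to each marked cascade.

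Consider the event that exactly one cascade is marked and its node $v$ precedes $i$ in no other cascade. By independence, it has probability at least

$$\big(1-(2K+1)/n\big)^{n-1}\ge e^{-2(2K+1)}.$$

Choose $L$ so that $\Omega_S$ fails with at most half this probability, and then $K'$ so that Lemma 12 applies. On the intersection of the two events, $\tilde\alpha\cdot X\le3D/2$ in every cascade. Hence $ng_v\le\frac1{2D}-\frac2{3D}<0$, and Lemma 1 applies. ∎

## G. Proof of Corollary 6

**Torus.** A point reflection exchanges $i$ with any given $k$, so $q_k=\frac12$. By (3), it remains to prove $z_k\ge c$ for $k\notin B$.

Let $\partial$ be the set of nodes outside $B$ that are adjacent to $B$. Let $Y$ be the sum of all delays in the $5\times5$ block centered at $i$. For $s\notin B$, let $t'_v$ denote passage times in $\mathcal G-B$, and put $A=\min_{v\in\partial}t'_v$. The block remains connected when $B$ is removed. Therefore $t_i\le A+Y$, and $t'_v\le A+Y$ for all $v\in\partial$.

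Suppose that $t_k<t_i$. If the shortest path to $k$ avoids $B$, then $t'_k\le A+Y$. Otherwise it leaves $B$ for the last time through some $v\in\partial$ with $t_v\ge A$. In that case,

$$t'_k\le t'_v+(t_k-t_v)\le A+2Y.$$

With $y=20\,\mathbb EY$, we obtain

$$\mathbb P(s\notin B,\ t'_k\le A+2y)\ge\tfrac12-\tfrac5N-\tfrac1{20}\ge\tfrac14.$$

This event is independent of the delays from $\partial$ into $B$. Those delays all exceed $2y+1$ with probability at least $c$. When both events occur, $Z_k\ge1$. Part 1 of Theorem 5 and a union bound give the claim.

**Grid.** Take the corner $k=(1,1)$ and $i=(2,2)$. Both neighbors of $k$ are parents of $i$. So $Z_k>0$ only if $s=k$, and $\mathbb EZ_k=1/(2N)$.

Every parent is joined to $k$ by a path of length at most three that avoids $i$. Each step of this path precedes the infection of $i$ with conditional probability at least $\frac15$. Hence $q_k\ge(1-1/N)5^{-3}$. Now (3) gives $\Gamma_i\le C/N^2$, and part 2 of Theorem 5 applies. ∎

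## H. Proof of Theorem 8, part 2

**The networks.** Start from the $m\times m$ torus. Replace each vertex by two non-adjacent *twins*. Replace each edge by a path of $R$ nodes, and join each end of the path to both twins of the corresponding vertex. Then $N=(2+2R)m^2$, and the maximum degree is four. The constant $R$ is chosen below.

Let $i,k$ be twins. Together with their four common neighbors $S$, they form a copy of $K_{2,4}$. By rotational symmetry and Lemma 2,

$$w:=\mathbb EW_j=\mathbb E[X_j/h]=\tfrac14(1-1/N)\qquad(j\in S).$$

Since $h=\sum_{j\in S}X_j$, we have $Q_{SS}\mathbf 1=w\mathbf 1$. Therefore

$$\rho_k=\mathbb E[X_k/h]/w.$$

Also $\gamma\ge w$ and $q_k=\frac12$. The head start $Z_k$ vanishes unless $s=k$, in which case it is exponential with rate $4$.

**Step 1: $\rho_k>1$.** First consider an isolated $K_{2,4}$ with a parent as its source. Node $k$ precedes $i$ with probability $\frac12$, and exactly one parent is infected at that moment. Afterwards, when $l$ parents are infected, $i$ is infected at rate $l$ and another parent at rate $4-l$. So $h$ equals $1,2,3,4$ with conditional probabilities $\frac14,\frac38,\frac9{32},\frac3{32}$. This gives

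$$\mathbb E[X_k/h]=\tfrac12\big(\tfrac14+\tfrac3{16}+\tfrac3{32}+\tfrac3{128}\big)=\tfrac{71}{256}.$$

In the full network, the source lies outside the twins and their four paths with probability $1-O(m^{-2})$. Assume that it does. Let $A_j$ be the passage time to $j\in S$ in $\mathcal G-\{i,k\}$, so that $\sigma=\min_jA_j$.

In that graph the four paths are dead ends. Hence $A_j=A'_j+Y_j$, where the inward traversal times $Y_j$ are independent Gamma$(R-1)$ variables, independent of $(A'_j)_{j\in S}$. As $R\to\infty$, their densities tend to zero uniformly. For fixed $y$, all the $Y_j$ and all the gaps $|A_j-A_{j'}|$ therefore exceed $y$ with probability tending to one, uniformly in $m$.

On this event, let $j$ be any parent other than the first one reached. A self-avoiding route that enters $j$ from its own path takes time at least $\min(A_j,\sigma+Y_j)>\sigma+y$. So during $[\sigma,\sigma+y]$, the copy of $K_{2,4}$ evolves as in isolation, using delays independent of all the $A_j$ and $Y_j$.

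In isolation, $t_i-\sigma>y$ has probability at most $e^{-y}$. Since $0\le X_k/h\le1$, it follows that $\rho_k\to\frac{71}{64}$ as $R,m\to\infty$. Fix $R$ so that $\rho_k\ge1.1$ for all large $m$.

**Step 2: all $\lambda$ at once.** For $\lambda\ge0$, put $\omega=w/(w+\lambda)\in(0,1]$. For every $l\ne i$,

$$\omega(\mathbb E_nW_l+\lambda)=\mathbb E_nW_l+(1-\omega)(w-\mathbb E_nW_l).$$

Consequently, $a=\tilde\alpha/\omega$ is the minimizer in Lemma 12 for $\nu=(1-\omega)(w\mathbf 1-\mathbb E_nW_S)$, and

$$\omega g_k=\nabla_k\ell^n(a)+(1-\omega)(w-\mathbb E_nW_k).$$

Take $L=\log n$. By Lemma 10 and (4), with probability at least $1-C/n$ the event $\Omega_S\cap\Omega_k$ holds together with

$$\|w\mathbf 1-\mathbb E_nW_S\|_\infty\le C\sqrt{L/n},\qquad \mathbb E_nW_k\ge\rho_kw-C\sqrt{L/n},\qquad \mathbb E_nZ_k\le C\Big(\frac1N+\frac Ln\Big).$$

None of these events depends on $\lambda$. On their intersection, Lemma 12 gives, for all $\lambda\geq0$,

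$$\omega g_k\le-\mathbb E_n\zeta_k+C\Big(\frac1N+\frac Ln\Big)+(1-\omega)\Big(C\sqrt{L/n}-0.1\,w\Big). \tag{6}$$

For large $n$, the last term is nonpositive.

**Step 3: many twins.** Select $n_0=\lfloor n^{1/4}\rfloor$ distinct twin pairs, which is possible for large $m$. With probability tending to one, (6) holds for all of them.

Their variables $\zeta_k$ are stochastic integrals against the martingales of different nodes. These martingales have no common jumps, so the variables are uncorrelated. By Lemmas 10 and 11, they have variances at least $c$ and uniformly bounded subexponential norms.

We use Proposition 2.1 of Chernozhukov et al. (2017). For i.i.d. centered vectors in $\mathbb R^{n_0}$ whose coordinates have these last two properties, it compares the normalized sum with the Gaussian vector of the same covariance. Their probabilities on any rectangle differ by at most $C(\log^7(n_0n)/n)^{1/6}$.

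Here the Gaussian coordinates are independent. So for some absolute $c_3>0$, with probability tending to one, one of the pairs has

$$\mathbb E_n\zeta_k\ge c_3\sqrt{(\log n)/n}.$$

On the other hand, $n\le cN^2\log N$ implies $1/N\le\sqrt{c(\log n)/n}$ for large $N$. If this constant $c$ is small enough, (6) is negative at that pair for every $\lambda\ge0$. Lemma 1 completes the proof. ∎

## I. Proof of Theorem 9

Take an edge $k\to j$ and edges from $j$ to $N-2$ leaves, all of rate $1$. The source is $k$ with probability $p_0$, and $j$ otherwise. Let $a$ be the delay on $k\to j$, and let $b$ be the delay from $j$ to a leaf $i$. Constants in this proof depend only on $\kappa$.

*The conditions hold.* At the leaf $i$, we have $Q_{jj}=1$ and $\beta_k=p_0\,\mathbb E(1+a/b)^\kappa$. The expectation is finite because $b$ has density $t^\kappa e^{-\Phi(t)}$. Choose $p_0>0$ so that $\beta_k\le\frac12$.

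Any other leaf $l$ has $X_l\le X_j$ and precedes $i$ with probability $\frac12$, so $0\le\beta_l\le\frac12$. At node $j$, the parent block of the Hessian equals $p_0$, and no non-parent precedes $j$. Node $k$ has no parents. So the dependency and incoherence conditions hold uniformly in $N$.

*The estimator fails.* At the leaf $i$, the restricted solution is $\tilde\alpha_j=1/(\mathbb E_nW_j+\lambda)$. If $g_k\ge0$ for some $\lambda\ge0$, then

$$\mathbb E_n[X_k/X_j]\le\frac{\mathbb E_nW_k+\lambda}{\mathbb E_nW_j+\lambda}\le\max\Big(1,\frac{\mathbb E_nW_k}{\mathbb E_nW_j}\Big). \tag{7}$$

Here $W_j=\Phi(b)$ and $W_k\le2^\kappa(\Phi(a)+\Phi(b))$. Both $\Phi(a)$ and $\Phi(b)$ are standard exponential variables.

With probability tending to one, $\mathbb E_n\Phi(a)\le2$, and at least $cn$ cascades have source $k$ and $a\ge1$. Condition on sources and delays $a$ with these properties.

Except with probability $e^{-cn}$, we have $\mathbb E_nW_j\ge\frac12$, so the right side of (7) is at most $5\cdot2^\kappa$. The left side exceeds this value as soon as one of those $cn$ cascades has

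$$b<(5\cdot2^\kappa n)^{-1/\kappa}.$$

This happens with probability at least $c\,n\cdot n^{-(\kappa+1)/\kappa}=c\,n^{-1/\kappa}$.

So each leaf violates (7) with conditional probability at least $cn^{-1/\kappa}-e^{-cn}$. These events are conditionally independent across leaves, because each involves only that leaf's own delays. Since $Nn^{-1/\kappa}\to\infty$, some leaf violates (7) with probability tending to one. At that leaf, the estimator fails for every $\lambda\ge0$. ∎
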